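\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,array}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}
\newcommand{\epath}{\epsilon_{\mathrm{path}}}
\newcommand{\eexc}{\epsilon_{\mathrm{excess}}}
\newcommand{\ec}{\epsilon_{\mathbf{c}}}
\newcommand{\gloo}{\gamma_{\mathrm{loo}}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{Generalization from One Discriminant:\\ A Short Proof for Smooth Losses and Full-Batch GD}
\author{Claude}
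\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Nikolakakis, Haddadpour, Karbasi and Kalogerias, which bounds the generalization error of a symmetric algorithm on a non-negative smooth loss by its output stability and its training error. Along the line through the outputs on two neighboring datasets, the expected loss lies below a quadratic polynomial. That polynomial is therefore non-negative, and its discriminant gives the theorem. The argument needs no self-bounding lemma, no Cauchy--Schwarz or Young inequality and no tuning parameter. It covers both signs of the error at once, with smaller constants. One further observation gives the best possible inequality of this kind. For full-batch Gradient Descent (GD), we then obtain the nonconvex, convex and strongly convex guarantees from a single recursion, without the logarithmic factors of the original explicit bounds.
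\end{abstract}

\noindent\textbf{Keywords:} Generalization Error, Algorithmic Stability, Smooth Losses, Full-Batch GD

\section{Introduction}

Algorithmic stability~\cite{BE} is a standard way to bound the generalization error of gradient methods~\cite{HRS}. For a Lipschitz loss, a small change in the output immediately gives a small change in the loss. For a loss that is only smooth, such as the squared loss, this step needs an argument. Nikolakakis et al.~\cite[Theorem 3]{NHKK} proved that, for every non-negative $\beta$-smooth loss and every symmetric deterministic algorithm,
\begin{equation}\label{eq:source}
|\egen|\le 2\sqrt{2\beta(\eopt+\ec)\,\estab}+2\beta\,\estab .
\end{equation}
Here $\eopt+\ec$ is the expected training error, and $\estab$ is the mean squared change of the output when one example is resampled. This is their main theorem: all of their generalization bounds for full-batch GD are derived from it.

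The existing proofs expand the loss to first order and split the linear term into a gradient norm and a distance. A separate lemma then converts the gradient norm back into a loss. Our purpose is to show that the splitting is unnecessary. If we expand along the whole line through the two outputs, then the training error, the linear term and the stability become the three coefficients of one non-negative quadratic. The required relation between them says that its discriminant is at most zero. Table~\ref{tab:proofs} compares the arguments.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|m{3.3cm}||m{7cm}||c||c|}
\hline
\multicolumn{4}{|c|}{Bounds of the form $c_1\sqrt{\beta(\eopt+\ec)\estab}+c_2\beta\estab$}\\
\hline
Proof & Steps after the Taylor inequality & Bounds & $(c_1,c_2)$\\
\hline
\cite[Theorem 3]{NHKK} & Cauchy--Schwarz in $\R^d$ and in $L^2$; self-bounding lemma; a second expansion and a comparison of gradients for $-\egen$ & $|\egen|$ & $(2\sqrt2,\,2)$\\
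\hline
\cite[Theorem 2(b) and Remark 1]{LY} & Cauchy--Schwarz; Young; self-bounding lemma; optimization of a parameter & $\egen$ & $(\sqrt2,\,1/2)$\\
\hline
Theorem~\ref{thm:main}\newline\textbf{(this work)} & One discriminant & $|\egen|$ & $(\sqrt2,\,1/2)$\\
\hline
Theorem~\ref{thm:sharp}\newline\textbf{(this work)} & A conditional mean and one discriminant & $|\egen|$ & $(1,\,1/2)$\\
\hline
\end{tabular}
\caption{Proofs that stability implies generalization for non-negative smooth losses. The bound in the last row is attained.}\label{tab:proofs}
\end{table}

\section{Related Work and Contributions}

The closest earlier argument, and the simplest one we know of, is due to Lei and Ying~\cite[Theorem 2(b) and Remark 1]{LY}. They prove the upper half of Theorem~\ref{thm:main} below with the same constants, and their method adapts to the lower half. Their inequality remains the tool used in recent work~\cite{LSL,LWY}. Like the proof in~\cite{NHKK}, it relies on the self-bounding property $\|\nabla f\|^2\le2\beta f$ (see~\cite{SST}). Schliserman and Koren~\cite{SK} give a leave-one-out variant for convex losses in which the training error is multiplied by four, so it does not yield~\eqref{eq:source}.

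The discriminant device is classical. It is the usual proof of the Cauchy--Schwarz inequality, and also of Glaeser's inequality~\cite{G}, which is self-bounding in one variable. Our first contribution is to apply it once, after taking expectations. This does the work of both inequalities and leaves no parameter to optimize. The proof of Lei and Ying is already short, so the gain lies in the steps removed. Our second contribution is to apply the device along a shorter direction, which improves their leading constant by $\sqrt2$ and makes the inequality optimal. We are not aware of an earlier statement of this optimal form.

For GD we use the growth recursion of Hardt et al.~\cite{HRS}, with the leave-one-out objective and the path error of~\cite{NHKK}. Full-batch versions of this recursion appear in~\cite{CP,CJY}, and lower curvature bounds are used for nonconvex losses in~\cite{RR}. Lei et al.~\cite{LSL} obtain first-moment analogues of our stability bound for mini-batch SGD. We run the recursion once, in the $L^2$ norm, with a signed curvature parameter. The step-size sums then telescope, which removes the factor $\sqrt{\log T}$ from the nonconvex rate of~\cite{NHKK} and the factor $\sqrt{\log n}$ from its strongly convex rate. Strongly convex rates of order $1/n$ under additional bounds on the gradients appear in~\cite{LSL,NKK}.

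In summary, we prove~\eqref{eq:source} under its original hypotheses and recover the GD theorems in the main text of~\cite{NHKK} with equal or smaller constants (Appendix~\ref{app:summary}). The exception is~\cite[Theorem 14]{NHKK}, which is false as printed because a factor is missing. We prove a corrected version in Section~\ref{sec:sc}.

\section{Problem Statement}

Let $S=(z_1,\dots,z_n)$ consist of i.i.d.\ examples from a distribution $\mathcal D$, and let $f(w;z)$ be a loss with parameter $w\in\R^d$. The population and empirical risks are
\[
R(w)\triangleq\E_{z\sim\mathcal D}[f(w;z)],\qquad R_S(w)\triangleq\frac1n\sum_{j=1}^nf(w;z_j).
\]
All maps are measurable and $\|\cdot\|$ is the Euclidean norm. The expectations on the right-hand side of a bound are taken to be finite, since otherwise the bound is vacuous. The following assumption is in force throughout.

\begin{assumption}[Non-negative Smooth Loss]
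For every $z$, the function $f(\cdot\,;z)$ is non-negative and $\beta$-smooth, that is, its gradient is $\beta$-Lipschitz on $\R^d$, where $\beta>0$.
\end{assumption}

Integrating the gradient along a segment shows that every $\beta$-smooth function $F$ satisfies the Taylor inequality
\begin{equation}\label{eq:taylor}
\bigl|F(w+h)-F(w)-\langle\nabla F(w),h\rangle\bigr|\le\frac\beta2\|h\|^2\qquad(w,h\in\R^d).
\end{equation}
As in~\cite{NHKK}, we suppose that $R_S$ has a minimizer $W_S^*$.

\begin{definition}[Training and Generalization Errors]
For an algorithm with output $A(S)$, set
\[
L\triangleq\E[R_S(A(S))],\quad \egen\triangleq\E[R(A(S))]-L,\quad \ec\triangleq\E[R_S(W_S^*)],\quad \eopt\triangleq L-\ec .
\]
\end{definition}

Since $\ec\le\E[R_S(w)]=R(w)$ for every $w$, the excess risk satisfies
\begin{equation}\label{eq:excess}
\eexc\triangleq\E[R(A(S))]-\inf_wR(w)\le\egen+\eopt .
\end{equation}

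\section{Symmetric Algorithm and Smooth Loss}

An algorithm is \emph{symmetric} if its output does not depend on the order of the examples. Fix an index $i$, and let $S^{(i)}$ be the dataset $S$ with $z_i$ replaced by an independent copy $z_i'$.

\begin{definition}[Output Stability]
We write $\estab\triangleq\E\bigl[\|A(S^{(i)})-A(S)\|^2\bigr]$.
\end{definition}

\begin{theorem}[Generalization Error]\label{thm:main}
Every symmetric deterministic algorithm satisfies
\begin{equation}\label{eq:main}
|\egen|\le\sqrt{2\beta L\,\estab}+\frac\beta2\,\estab .
\end{equation}
\end{theorem}

Because $L=\eopt+\ec$, this is~\eqref{eq:source} with the first term divided by two and the second by four. The proof is in Appendix~\ref{app:main} and uses only~\eqref{eq:taylor} and $f\ge0$. It follows the expected loss on $z_i$ along the line through $A(S)$ and $A(S^{(i)})$. This loss equals the training error at the first point and the test error at the second.

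The slope at $A(S)$ does not change if we average the direction of the line over $z_i'$, while the mean squared length of the direction is halved. This gives the optimal inequality.

\begin{theorem}[Generalization Error --- Optimal Form]\label{thm:sharp}
Every symmetric deterministic algorithm satisfies
\begin{equation}\label{eq:sharp}
|\egen|\le\sqrt{\beta L\,\estab}+\frac\beta2\,\estab .
\end{equation}
For any prescribed $\beta>0$, $L\ge0$ and $\estab\ge0$, equality holds in some problem with $n=1$. For every $n$ there is a problem with $\egen>0$ in which the right-hand side is at most $(1+1/n)\egen$.
\end{theorem}

We prove Theorem~\ref{thm:sharp} in Appendix~\ref{app:sharp}. It shows that no bound depending only on $\beta$, $L$ and $\estab$ improves on~\eqref{eq:sharp}. The rest of the paper needs only Theorem~\ref{thm:main}.

\section{Full-Batch GD}

Starting from a fixed point $W_1$, with fixed step sizes $\eta_t\ge0$, GD computes
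\[
W_{t+1}=W_t-\eta_t\nabla R_S(W_t)\quad(1\le t\le T),\qquad A(S)=W_{T+1}.
\]
Each iterate is a symmetric function of $S$. We write
\[
L_t\triangleq\E[R_S(W_t)],\qquad D^2\triangleq\E\bigl[\|W_1-W_S^*\|^2\bigr],\qquad \tau\triangleq\sum_{t=1}^T\eta_t .
\]

\begin{definition}[Path Error~\cite{NHKK}]
Let $g_t\triangleq\bigl(\E\|\nabla f(W_t;z_i)\|^2\bigr)^{1/2}$ and $\epath\triangleq\sum_{t=1}^T\eta_tg_t^2$.
\end{definition}

The runs on $S$ and $S^{(i)}$ share the leave-one-out objective $R_{S^{-i}}\triangleq\frac1n\sum_{j\ne i}f(\cdot\,;z_j)$. Call a function $F$ \emph{$\lambda$-convex} if $F-\frac\lambda2\|\cdot\|^2$ is convex. We allow $\lambda<0$, so that every $\beta$-smooth function is $(-\beta)$-convex. Given $\lambda$, put
\[
p_t\triangleq\prod_{j=t+1}^T(1-\lambda\eta_j)\quad(0\le t\le T),\qquad K\triangleq\beta\sum_{t=1}^T\eta_tp_t,\qquad \Omega\triangleq\sum_{t=1}^T\eta_tp_t^2 .
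\]
Since $\lambda\eta_tp_t=p_t-p_{t-1}$ and $p_T=1$, we have
\begin{equation}\label{eq:telescope}
\lambda K=\beta(1-p_0).
\end{equation}
One stability bound now covers all three classes of losses.

\begin{theorem}[Stability Error]\label{thm:stab}
Let $\lambda\in[-\beta,\beta]$. Suppose that $R_{S^{-i}}$ is almost surely $\lambda$-convex and that $\eta_t(\beta+\lambda)\le2$ for all $t$. Then
\begin{equation}\label{eq:stab}
\estab\le\frac4{n^2}\Bigl(\sum_{t=1}^T\eta_tp_tg_t\Bigr)^2\le\frac{4\,\Omega\,\epath}{n^2}.
\end{equation}
\end{theorem}

\begin{corollary}[Generalization Error --- Full-Batch GD]\label{cor:gd}
In the setting of Theorem~\ref{thm:stab},
\begin{equation}\label{eq:path}
|\egen|\le\frac2n\sqrt{2\beta\Omega L\,\epath}+\frac{2\beta\Omega\,\epath}{n^2}.
\end{equation}
If moreover $\eta_t\le2/\beta$ for all $t$, then $L\le L_1$ and
\begin{equation}\label{eq:explicit}
|\egen|\le\frac{4K}{n}\sqrt{LL_1}+\frac{4K^2}{n^2}L_1 .
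\end{equation}
\end{corollary}

Both results are proved in Appendix~\ref{app:gd}. It remains to choose $\lambda$.

\subsection{Nonconvex Loss}

The choice $\lambda=-\beta$ is always allowed and places no restriction on the step sizes. With it,~\eqref{eq:stab} gives~\cite[Theorem 6]{NHKK}.

\begin{theorem}[Generalization Error --- Nonconvex Loss]\label{thm:nc}
Let $0<\epsilon\le1$, let $\eta_t\le\epsilon/(\beta t)$ for all $t$, and put $x\triangleq(eT)^\epsilon$. Then
\begin{align}
|\egen|&\le\frac2n\sqrt{(x^2-1)L\,\epath}+\frac{x^2-1}{n^2}\,\epath,\label{eq:nc1}\\
|\egen|&\le4\Bigl(\frac{x-1}{n}+\frac{(x-1)^2}{n^2}\Bigr)L_1 .\label{eq:nc2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:nc}. For comparison, let $\bar C\triangleq\min\{\epsilon+1/2,\ \epsilon\log(eT)\}$. Then
\[
x^2-1\le x^2\min\{1,2\log x\}\le2x^2\bar C,
\]
so~\eqref{eq:nc1} implies~\cite[Theorem 7]{NHKK}. Inequality~\eqref{eq:nc2} implies~\cite[Corollary 8]{NHKK} and omits its logarithmic factors.

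\subsection{Convex Loss}

For a convex loss we take $\lambda=0$, so that $\Omega=\tau$. Then~\eqref{eq:path} implies~\cite[Theorem 10]{NHKK}. A single estimate on the iterates controls both $\epath$ and $\eopt$, and makes the bound explicit.

\begin{theorem}[Generalization/Excess Error --- Convex Loss]\label{thm:c}
Let every $f(\cdot\,;z)$ be convex, let $\eta_t\le1/(2\beta)$ with $\tau>0$, and put $B\triangleq D^2+\tau\ec$. Then
\[
\estab\le\frac{4\tau\epath}{n^2}\le\frac{8\beta\tau B}{n^2},\qquad
|\egen|\le\frac{4\beta B}{n}\Bigl(1+\frac{\beta\tau}{n}\Bigr),\qquad
\eopt\le\frac{D^2}{\tau}.
\]
In particular, for $\eta_t=1/(2\beta)$,
\[
|\egen|\le\Bigl(\frac1n+\frac{T}{2n^2}\Bigr)\bigl(4\beta D^2+2T\ec\bigr),\qquad \eexc\le|\egen|+\frac{2\beta D^2}{T}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:c}. It implies~\cite[Theorems 9 and 11]{NHKK}. For bounded $\beta D^2$ and $\ec$, the excess risk is $\mathcal O(1/\sqrt n)$ at $T=\lceil\sqrt n\,\rceil$. If $\ec=0$, it is $\mathcal O(1/n)$ at $T=n$.

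\subsection{Strongly-Convex Objective}\label{sec:sc}

Suppose that $R_S$ is almost surely $\gamma$-convex for a fixed $\gamma>0$. Necessarily $\gamma\le\beta$. This hypothesis mentions only the objective, but independence passes it on to the individual losses.

\begin{lemma}[Curvature of the Loss]\label{lem:curv}
If $R_S$ is almost surely $\gamma$-convex, then so is $f(\cdot\,;z)$ for $\mathcal D$-almost every $z$. Consequently $R_{S^{-i}}$ is almost surely $(1-1/n)\gamma$-convex.
\end{lemma}

Thus we may take $\lambda=(1-1/n)\gamma$. We may also take the value $\gloo=\max\{\gamma-\beta/n,0\}$ used in~\cite{NHKK}, which is no larger.

\begin{theorem}[Generalization/Excess Error --- Strongly Convex Objective]\label{thm:sc}
Suppose that almost surely $R_S$ is $\gamma$-convex and $R_{S^{-i}}$ is $\lambda$-convex, where $0\le\lambda\le\gamma$. Put $\kappa\triangleq\min\{\beta/\lambda,2T\}$, with $\beta/0=\infty$. If $\eta_t\le2/(\beta+\gamma)$ for all $t$, then~\eqref{eq:stab}, \eqref{eq:path} and~\eqref{eq:explicit} hold, and
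\[
\beta\Omega\le K\le\kappa,\qquad L_1\le\ec+\frac\beta2D^2 .
\]
If $\eta_t=2/(\beta+\gamma)$ for all $t$ and $\rho\triangleq\exp\bigl(-2T\gamma/(\beta+\gamma)\bigr)$, then $\eopt\le\frac\beta2D^2\rho^2$ and
\begin{equation}\label{eq:sc}
\eexc\le\frac{4\kappa}{n}\sqrt{LL_1}+\frac{4\kappa^2}{n^2}L_1+\frac\beta2D^2\rho^2 .
\end{equation}
\end{theorem}

Lemma~\ref{lem:curv} and Theorem~\ref{thm:sc} are proved in Appendix~\ref{app:sc}. With $\lambda=\gloo$, inequalities~\eqref{eq:stab} and~\eqref{eq:path} imply~\cite[Theorems 12 and 13]{NHKK}. With $\lambda=(1-1/n)\gamma$ and $n\ge2$, we have $\kappa\le2\beta/\gamma$ for every $T$. Hence, for fixed $\beta,\gamma$ and bounded $D,\ec$, the excess risk is $\mathcal O(1/n)$ after $T=\lceil(\beta+\gamma)\log(n)/(2\gamma)\rceil$ steps.

\paragraph{Remark (A Missing Factor).}
Let $\eta_t=2/(\beta+\gamma)$ and $\lambda=\gloo$, and put $m\triangleq\beta T\kappa/(\beta+\gamma)$ and $M\triangleq\max\{\beta D^2,\ec\}$. Theorem~\ref{thm:sc} gives
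\[
K^2\le2T\kappa\le4m,\qquad L_1\le\tfrac32M,\qquad \sqrt L\le\sqrt{\ec}+\rho\sqrt M .
\]
Therefore~\eqref{eq:explicit} and~\eqref{eq:excess} yield
\begin{equation}\label{eq:corrected}
|\egen|\le\frac{4\sqrt{6m}}{n}\bigl(\sqrt{\ec M}+\rho M\bigr)+\frac{24mM}{n^2},\qquad \eexc\le|\egen|+\frac\beta2D^2\rho^2 .
\end{equation}
The generalization bound in~\cite[Theorem 14]{NHKK} has this form with larger constants, but with $\sqrt M$ in place of $\sqrt{\ec M}$. It follows from~\eqref{eq:corrected} when $\ec\le1$. The factor $\sqrt{\ec}$ does appear in Table~2 of~\cite{NHKK}, and it cannot be dropped in general. Appendix~\ref{app:sc} gives an example that violates both printed displays of that theorem.

\section{Conclusion}

For a non-negative smooth loss, the passage from stability to generalization reduces to the discriminant of one quadratic. Averaging the direction of the expansion makes the resulting inequality optimal. Together with one recursion for the distance between two runs, this gives the guarantees for full-batch GD in the nonconvex, convex and strongly convex settings.

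\appendix

\section{Summary of the Results}\label{app:summary}

Table~\ref{tab:map} lists the theorems and corollaries in the main text of~\cite{NHKK} and where each is obtained here. We do not revisit the side remarks of that paper on PL objectives and stationary points.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||l||l|}
\hline
Result in~\cite{NHKK} & Obtained from & Change\\
\hline
Theorem 3 (main), Corollary 4 & Theorem~\ref{thm:main} & Smaller constants\\
Theorem 6 & Theorem~\ref{thm:stab}, $\lambda=-\beta$ & None\\
Theorem 7 & \eqref{eq:nc1} & Smaller constants\\
Corollary 8 & \eqref{eq:nc2} & No logarithmic factors\\
Theorems 9 and 11 & Theorem~\ref{thm:c} & Smaller constants\\
Theorem 10 & \eqref{eq:path}, $\lambda=0$ & Smaller constants, $\eta_t\le2/\beta$\\
Theorems 12 and 13 & Theorem~\ref{thm:sc} & $p_t^2$ in place of $p_t$\\
Theorem 14 & \eqref{eq:corrected} and \eqref{eq:sc} & Corrected; no $\sqrt{\log n}$ in the rate\\
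\hline
\end{tabular}
\caption{Correspondence with~\cite{NHKK}. No result of that paper is used in the proofs.}\label{tab:map}
\end{table}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $U=A(S)$, $H=A(S^{(i)})-U$ and $k=\frac\beta2\estab$, and let
\[
\varphi(s)=\E\bigl[f(U+sH;z_i)\bigr],\qquad b=\E\bigl[\langle\nabla f(U;z_i),H\rangle\bigr].
\]
(The inner product is integrable: by~\eqref{eq:taylor} with $h=\pm H$ and $f\ge0$, its absolute value is at most $f(U;z_i)+\frac\beta2\|H\|^2$.)

By symmetry, $\E[f(U;z_j)]$ is the same for all $j$, so $\varphi(0)=L$. The dataset $S^{(i)}$ is independent of $z_i$ and distributed as $S$, so $\varphi(1)=L+\egen$. Taking expectations in~\eqref{eq:taylor} with $h=sH$ gives
\begin{equation}\label{eq:line}
|\varphi(s)-L-bs|\le ks^2\qquad\text{for all }s\in\R .
\end{equation}
Since $\varphi\ge0$, the polynomial $L+bs+ks^2$ is non-negative on $\R$, and hence $b^2\le4kL$. Now~\eqref{eq:line} at $s=1$ gives
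\[
|\egen|\le|b|+k\le2\sqrt{kL}+k,
\]
which is~\eqref{eq:main}.\qedwhite

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Keep the notation above. Given the $n-1$ shared examples, $A(S)$ and $A(S^{(i)})$ are i.i.d. Their conditional second moments are almost surely finite, by Fubini's theorem and $\estab<\infty$. Let $\mu$ be their conditional mean, and put $\bar H=\E[H\mid S]=\mu-U$. The mean squared distance between two independent copies is twice the variance, so $\E\|\bar H\|^2=\estab/2$.

Because $\nabla f(U;z_i)$ is a function of $S$, we have $b=\E[\langle\nabla f(U;z_i),\bar H\rangle]$. Thus~\eqref{eq:taylor} gives
\[
0\le\E\bigl[f(U+s\bar H;z_i)\bigr]\le L+bs+\frac k2s^2\qquad\text{for all }s\in\R .
\]
Hence $b^2\le2kL$, and $|\egen|\le|b|+k$ yields~\eqref{eq:sharp}.

For optimality, let $d=1$ and $f(w;z)=\frac\beta2(w-z)^2$, with $z$ uniform on $\{-a,a\}$. Let $A(S)=c\bar z$, where $\bar z$ is the sample mean and $0\le c\le1$. This is one GD step of size $c/\beta$ from the origin. From $R(w)=\frac\beta2(w^2+a^2)$, $R_S(w)=R(w)-\beta w\bar z$ and $\E[\bar z^2]=a^2/n$, we get
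\begin{equation}\label{eq:example}
\egen=\frac{\beta ca^2}{n},\qquad \estab=\frac{2c^2a^2}{n^2},\qquad L=\frac{\beta a^2}{2}\Bigl(1-\frac{2c-c^2}{n}\Bigr).
\end{equation}
The right-hand side of~\eqref{eq:sharp} is therefore $\egen$ times
\[
\sqrt{1-(2c-c^2)/n}+c/n .
\]
This factor is at most $1+1/n$, and it equals $1$ when $n=1$. In that case any prescribed $L$ and $\estab$ are obtained by choosing $(1-c)a=\sqrt{2L/\beta}$ and $ca=\sqrt{\estab/2}$.\qedwhite

\section{Full-Batch GD: Proof of Theorem~\ref{thm:stab} and Corollary~\ref{cor:gd}}\label{app:gd}

We first prove the standard facts that we need about one gradient step.

\begin{lemma}[Gradient Step]\label{lem:step}
Let $F$ be $\beta$-smooth, let $\eta\ge0$, and put $G(w)=w-\eta\nabla F(w)$.
\begin{itemize}
\item[(a)] If $\eta\le2/\beta$, then $F(G(w))\le F(w)$.
\item[(b)] If $F\ge0$, then $\|\nabla F(w)\|^2\le2\beta F(w)$.
\item[(c)] If $F$ is $\lambda$-convex and $\eta(\beta+\lambda)\le2$, then $G$ is $(1-\lambda\eta)$-Lipschitz.
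\end{itemize}
\end{lemma}

\paragraph{Proof.}
By~\eqref{eq:taylor}, $F(G(w))\le F(w)-\eta(1-\beta\eta/2)\|\nabla F(w)\|^2$. This gives (a), and the choice $\eta=1/\beta$ gives (b).

For (c), suppose first that $F$ is $C^2$. The Jacobian $I-\eta\nabla^2F$ is symmetric, with eigenvalues in $[1-\beta\eta,\,1-\lambda\eta]$. The step-size condition says that $1-\beta\eta\ge-(1-\lambda\eta)$, so the Jacobian has norm at most $1-\lambda\eta$. For general $F$, convolve with a smooth, compactly supported probability density. This preserves both hypotheses, and the gradients converge pointwise to $\nabla F$ as the support shrinks to the origin.\qedwhite

\paragraph{Proof of Theorem~\ref{thm:stab}.}
Let $W_t'$ be the iterates on $S^{(i)}$, and let $G_t(w)=w-\eta_t\nabla R_{S^{-i}}(w)$. Then
\[
W_{t+1}=G_t(W_t)-\frac{\eta_t}{n}\nabla f(W_t;z_i),\qquad
W_{t+1}'=G_t(W_t')-\frac{\eta_t}{n}\nabla f(W_t';z_i').
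\]
The pairs $(W_t,z_i)$ and $(W_t',z_i')$ have the same law, so both displayed gradients have $L^2$ norm $g_t$. Put $d_t=(\E\|W_t-W_t'\|^2)^{1/2}$. Lemma~\ref{lem:step}(c) and the triangle inequality in $L^2$ give
\[
d_1=0,\qquad d_{t+1}\le(1-\lambda\eta_t)\,d_t+\frac{2\eta_tg_t}{n}.
\]
Hence $\sqrt{\estab}=d_{T+1}\le\frac2n\sum_t\eta_tp_tg_t$. The second inequality in~\eqref{eq:stab} is Cauchy--Schwarz for the sum over $t$.\qedwhite

\paragraph{Proof of Corollary~\ref{cor:gd}.}
Substituting~\eqref{eq:stab} into~\eqref{eq:main} gives~\eqref{eq:path}. If $\eta_t\le2/\beta$ for all $t$, then Lemma~\ref{lem:step}(a,b) and symmetry give
\begin{equation}\label{eq:descent}
L=L_{T+1}\le L_t\le L_1,\qquad g_t^2\le2\beta\,\E[f(W_t;z_i)]=2\beta L_t .
\end{equation}
The first inequality in~\eqref{eq:stab} then yields $\estab\le8K^2L_1/(\beta n^2)$, and~\eqref{eq:main} gives~\eqref{eq:explicit}.\qedwhite

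\section{Nonconvex Loss: Proof of Theorem~\ref{thm:nc}}\label{app:nc}

Take $\lambda=-\beta$. Since $\sum_{t\le T}1/t\le\log(eT)$, we have $p_0\le e^{\beta\tau}\le x$. By~\eqref{eq:telescope}, $K=p_0-1\le x-1$. Next, $p_{t-1}=(1+\beta\eta_t)p_t$ implies $2\beta\eta_tp_t^2\le p_{t-1}^2-p_t^2$. Summing over $t$ gives $2\beta\Omega\le x^2-1$. Insert these bounds into~\eqref{eq:path} and~\eqref{eq:explicit}, and use $L\le L_1$.\qedwhite

\section{Convex Loss: Proof of Theorem~\ref{thm:c}}\label{app:c}

Let $\Delta_t=R_S(W_t)-R_S(W_S^*)\ge0$. Convexity gives $\langle\nabla R_S(W_t),W_t-W_S^*\rangle\ge\Delta_t$. Lemma~\ref{lem:step}(b), applied to $R_S-R_S(W_S^*)$, gives $\|\nabla R_S(W_t)\|^2\le2\beta\Delta_t$. Therefore
\[
\|W_{t+1}-W_S^*\|^2\le\|W_t-W_S^*\|^2-2\eta_t\Delta_t+2\beta\eta_t^2\Delta_t\le\|W_t-W_S^*\|^2-\eta_t\Delta_t .
\]
Summing over $t$ and taking expectations, we find $\sum_t\eta_tL_t\le D^2+\tau\ec=B$. By~\eqref{eq:descent},
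\[
\tau L\le B,\qquad \epath\le2\beta B .
\]
The first inequality says that $\eopt\le D^2/\tau$. The remaining claims follow by substituting both into~\eqref{eq:stab}, \eqref{eq:path} and~\eqref{eq:excess}, with $\lambda=0$ and $\Omega=\tau$.\qedwhite

\section{Strongly-Convex Objective: Proof of Lemma~\ref{lem:curv} and Theorem~\ref{thm:sc}}\label{app:sc}

\paragraph{Proof of Lemma~\ref{lem:curv}.}
A differentiable $F$ is $\gamma$-convex exactly when $\langle\nabla F(u)-\nabla F(v),u-v\rangle\ge\gamma\|u-v\|^2$ for all $u,v$. Fix $u,v\in\mathbb Q^d$. The random variables
\[
X_j=\langle\nabla f(u;z_j)-\nabla f(v;z_j),u-v\rangle-\gamma\|u-v\|^2
\]
are i.i.d., and their sum is almost surely non-negative. Hence $\mathbb P(X_1<0)^n=0$. There are countably many such pairs $u,v$, and the gradients are continuous, so $f(\cdot\,;z)$ is $\gamma$-convex for almost every $z$. Summing over $j\ne i$ gives the second claim.\qedwhite

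\paragraph{Proof of Theorem~\ref{thm:sc}.}
We have $\eta_t(\beta+\lambda)\le2$ and $\eta_t\le2/\beta$, so Theorem~\ref{thm:stab} and Corollary~\ref{cor:gd} apply. Since $0\le p_t\le1$, we get $\beta\Omega\le K\le\beta\tau\le2T$, and~\eqref{eq:telescope} gives $K\le\beta/\lambda$.

Because $\nabla R_S(W_S^*)=0$, inequality~\eqref{eq:taylor} shows that
\[
L_t-\ec\le\frac\beta2\,\E\|W_t-W_S^*\|^2 .
\]
The case $t=1$ is the bound on $L_1$. If $\eta_t=2/(\beta+\gamma)$, each GD step fixes $W_S^*$ and is $(1-\gamma\eta_t)$-Lipschitz by Lemma~\ref{lem:step}(c). Thus $\|W_{T+1}-W_S^*\|\le\rho\|W_1-W_S^*\|$, and the case $t=T+1$ is the bound on $\eopt$. Finally,~\eqref{eq:sc} follows from~\eqref{eq:excess} and~\eqref{eq:explicit}.\qedwhite

\paragraph{The Example for the Remark in Section~\ref{sec:sc}.}
In our notation, the bounds printed in~\cite[Theorem 14]{NHKK} for $|\egen|$ and $\eexc$ are, respectively,
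\[
\frac{8\sqrt{6m}}{n}\Bigl(\sqrt M+\rho M+\frac{4\sqrt{3m}}{n}M\Bigr)
\quad\text{and}\quad
\frac{8\sqrt6}{n}\Bigl(\sqrt{mM}+\rho+\frac{4\sqrt3}{n}mM\Bigr)+\frac\beta2D^2\rho^2 .
\]
Take the loss and distribution of Appendix~\ref{app:sharp} with $\beta=\gamma=1$ and $a=n=10^4$. Run $T=10$ steps of size $1$ from $W_1=0$. The output is $\bar z$, so $\egen=a^2/n$ by~\eqref{eq:example}, and $\eexc=\E[\bar z^2]/2=a^2/(2n)$. On the other hand, $D^2=a^2/n$, $M\le a^2$, $m\le10$ and $\rho=e^{-10}<10^{-4}$. Both printed bounds are then smaller than $0.15\,a^2/n$, so both fail.

\end{document}
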